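# How Representative Can Fair Sortition Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric model of sortition, an individual's cost for a panel of size $k$ is her distance to its $q$-th closest member. Every fair lottery may be unboundedly worse than the best panel. An organizer committed to fairness, however, needs the best *fair lottery* for the population at hand. We show that on every instance this lottery can be approximated within an absolute constant in polynomial time, with no loss in selection probabilities. The factor is 21 when $q$ is common to all individuals, and it remains constant when each individual has her own $q$. The result covers total cost, maximum cost, and simultaneous bounds on both. Earlier techniques lose a factor that grows with $q$ or with the population size. We also determine the worst-case tradeoff between fairness and representation up to constants. In particular, the highest fairness compatible with constant representation is $\Theta\big(\min\{q,\,1+\sqrt{k\,(k \bmod q)}\}/k\big)$.

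## 1 Introduction

A citizens' assembly chosen by lot makes two promises: anyone may be selected, and those selected will resemble everyone else. Ebadian, Kehne, Micha, Procaccia and Shah [1] formalized the second promise by placing the $n$ individuals in a metric space and charging each her distance to the $q$-th closest of the $k$ panel members. They found that for $q\le k/2$ the promises conflict: on some populations, every perfectly fair lottery is unboundedly worse than the best panel.

This leaves an organizer without advice. She must run some fair lottery, and the worst-case measure scores all of them zero, although on her population one may be far better than another. We ask: *Can we always find a fair lottery that is nearly as representative as the best fair lottery?*

The familiar methods fail. Let $q\ge2$, $k=3q$ and $n=6q$, with a minority at one point and everyone else at distance 1.

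- If the minority has $2q$ members, always giving it $q$ seats is perfectly fair and costs zero. Uniform selection has positive cost.
- If it has $2q-2$ members, stratified sampling always gives it $q-1$ seats, so its members always pay 1. Giving it $q$ seats with probability $1-1/q$, and none otherwise, is equally fair and $q$ times cheaper.

A good lottery must therefore concentrate some seat counts and deliberately vary others. In a general metric, it must do so for many overlapping groups at once.

**Our approach.** We describe a lottery by its selection probabilities and, for each ball and each $q$, the probability that the ball gets fewer than $q$ seats. From a proposed description we build a hierarchy of groups. A linear program then either implements the description on those groups or refutes it, and the ellipsoid method supplies the next proposal.

Different values of $q$ require two further ideas. First, the levels of the hierarchy take turns serving different degrees of reliability. Second, we average sixteen independent panels and round the average. An individual neglected by one level then has a nearby group with seats to spare, and she suffers only if many of the sixteen panels fail together.

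**Our results.** For every instance and every fairness level, including perfect fairness, we compute a lottery of that fairness whose expected social cost is within a constant factor of the best such lottery (Corollary 1).

For a common $q$, we can match any feasible targets for the *entire distribution* of every individual's cost, after stretching distances by 20 (Theorem 1). Our main theorem matches any feasible targets on expected and worst-case costs, for all individuals and *all values of $q$ simultaneously*, up to a constant (Theorem 2). In both theorems, constraints on selection probabilities hold exactly. This gives instance-by-instance answers to the questions in [1, Section 6] about individual values of $q$ and about balancing maximum cost against total cost.

Ebadian et al. also ask how much fairness is compatible with constant representation when $q\le k/2$. Theorem 3 answers this by determining the whole worst-case frontier up to constants.

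**Related work.** The $q$-cost is due to Caragiannis et al. [2]. Flanigan et al. [3] maximize fairness subject to quotas. Ebadian and Micha [4] combine perfect fairness with approximate proportionality. Their algorithm stratifies in the example above, and so loses a factor of $q$ against our benchmark. Kumar and Raichel [5] approximate the best panel for a common $q$, without fairness constraints.

The closest results come from clustering. Following Charikar and Li [6], Hajiaghayi et al. [7] give a rounding that preserves selection probabilities and approximates the *sum* of the $q$ smallest distances. For our problem this yields a factor of $O(q)$. The standard route through tree embeddings [8] loses $O(\log n)$. For $q=1$, Harris et al. [9] match feasible coverage probabilities with stretch 9, but do not control selection probabilities. We know of no earlier constant-factor guarantee for our problem.

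We borrow greedy filtering by probability from [9], and the absorption of small clusters into larger ones from [7]. Our use of the ellipsoid method is the round-or-cut technique [10], developed for center problems in [11, 12]. Chakrabarty et al. [13] apply it to a fault-tolerant center problem with outliers, with a factor that grows with the number of distinct values of $q$. They identify the conflict between two greedy orders that Section 4 has to overcome.

## 2 Preliminaries

The population $N=[n]$ carries a rational metric $d$. As in the examples of [1], distinct individuals may share a location. We rescale so that all positive distances exceed 1. Let $B(i,t)=\{j:d(i,j)\le t\}$. There are at most $n^2$ distinct balls.

A *panel* is a $k$-subset of $N$, and a *lottery* is a distribution over panels. Let $\mathsf{top}_q(i,P)$ be the $q$ members of $P$ closest to $i$, and let $c_q(i,P)$ be the distance from $i$ to the farthest of them. Thus $c_q(i,P)>t$ exactly when $|P\cap B(i,t)|<q$. The social cost is $\mathrm{SC}_q(P)=\sum_i c_q(i,P)$. A family of sets is *laminar* if any two of its members are nested or disjoint. We write $z(S)=\sum_{i\in S}z_i$.

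**Fairness:** A lottery is *$\varphi$-fair* if $\Pr[i\in P]\ge\varphi k/n$ for all $i$. Perfect fairness is the case $\varphi=1$.

**Representation:** The representation of a lottery is $\min_{P'}\mathrm{SC}_q(P')/\mathbb E[\mathrm{SC}_q(P)]$, with $0/0=1$. The representation of an algorithm is the infimum of this ratio over instances.

**Profiles:** A *profile* $(y,f)$ consists of numbers $y_i\in[0,1]$ for $i\in N$ and $f(B,q)\in[0,1]$ for balls $B$ and $q\in[k]$, such that

$$f(N,q)=0,\qquad f(B',q')\le f(B,q)\ \text{ whenever } B\subseteq B' \text{ and } q'\le q .$$

The profile *of a lottery* has $y_i=\Pr[i\in P]$ and $f(B,q)=\Pr[|P\cap B|<q]$. Not every profile comes from a lottery. Define

$$\mathrm{cost}_f(i,q)=\int_0^\infty f(B(i,t),q)\,dt .$$

This is a linear form in $f$, and for the profile of a lottery it equals $\mathbb E[c_q(i,P)]$.

A *specification* is a list of rational linear inequalities in $(y,f)$. It is *feasible* if the profile of some lottery satisfies it. A specification can prescribe or bound selection probabilities, bound weighted sums of expected costs, and bound tail probabilities. The constraint $f(B(i,t),q)=0$ demands $c_q(i,P)\le t$ in every outcome.

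The algorithms of Sections 3 and 4 are deterministic and output lotteries as explicit lists.

## 3 Instance-Optimal Representation with a Common $q$

**Theorem 1.** *There is a polynomial-time algorithm that, given an instance, a value $q$ and a specification, either correctly declares the specification infeasible, or returns a profile $(y,f)$ satisfying it and a lottery such that, for all $i\in N$ and $t\ge0$,*

$$\Pr[i\in P]=y_i\qquad\text{and}\qquad \Pr[c_q(i,P)>20t]\le f(B(i,t),q).$$

We begin with two lemmas that are also used in Section 4. A lottery *matches* a profile $(y,f)$ on a laminar family $\mathcal L$ if its selection probabilities are $y$ and, for all $S\in\mathcal L$ and all $q\in[k]$,

$$\Pr[|P\cap S|<q]\le f(B,q)\quad\text{for every ball }B\subseteq S, \tag{1}$$

$$\Pr[|P\cap S|<2q]\le f(B,q)+f(B',q)\quad\text{for all disjoint balls }B,B'\subseteq S. \tag{2}$$

Every lottery matches its own profile on every family, with (2) following from the union bound.

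**Lemma 1.** *Given a rational profile and a laminar family $\mathcal L$, one can find in polynomial time either a lottery matching the profile on $\mathcal L$, or a linear inequality of bit size $\mathrm{poly}(n)$ that the profile violates but the profile of every lottery satisfies.*

*Proof.* Extend $\mathcal L$ to a binary tree of sets, with root $N$ and singleton leaves, in which each internal node $S$ is the disjoint union of its children $S',S''$. Introduce nonnegative variables $x_S(c)$ for $0\le c\le|S|$. At internal nodes, also introduce nonnegative variables $x_S(a,b)$ for $0\le a\le|S'|$ and $0\le b\le|S''|$. Require

$$x_S(c)=\sum_{a+b=c}x_S(a,b),\qquad x_{S'}(a)=\sum_b x_S(a,b),\qquad x_{S''}(b)=\sum_a x_S(a,b). \tag{3}$$

Also require $x_N(k)=1$, $x_N(c)=0$ for $c\ne k$, and $x_{\{i\}}(1)=y_i$. Finally, require (1) and (2) with $x_S(c)$ in place of $\Pr[|P\cap S|=c]$. The seat counts of any matching lottery give a solution of this polynomial-size system.

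Conversely, suppose we have a solution. Give the root the count $k$ and walk down the tree. At a node $S$ with count $c$, choose $a+b=c$ with $x_S(a,b)>0$ and give the children the counts $a$ and $b$. By (3) this is always possible. The leaves with count 1 form a panel. Give this panel a weight equal to the smallest variable $x_S(c)$ or $x_S(a,b)$ used in the walk, and subtract that weight from all variables used.

This step preserves (3) and zeroes a variable. Repeat it until $x_N(k)=0$, at which point (3) forces all variables to vanish. We obtain a lottery over polynomially many panels with $\Pr[|P\cap S|=c]=x_S(c)$ for the original $x$. This lottery matches the profile.

Now suppose the system is infeasible. Write it as $Ax\le Gw+g$, where $w=(y,f)$ and $A,G,g$ have entries in $\{0,\pm1\}$. By Farkas' lemma, some vertex $u$ of the polytope $\{u\ge0:u^\top A=0,\ \sum_j u_j=1\}$ has $u^\top(Gw+g)<0$. Such a vertex can be found in polynomial time and has bit size $\mathrm{poly}(n)$. The system is feasible for the profile $w'$ of any lottery, so $u^\top(Gw'+g)\ge0$. This is the required inequality. □

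**Lemma 2.** *Fix a polynomial-time rule assigning a laminar family $\mathcal L(w)$ to each rational profile $w$. Given a specification, one can in polynomial time either correctly declare it infeasible, or find a profile $w$ satisfying it and a lottery matching $w$ on $\mathcal L(w)$.*

*Proof.* Let $K$ be the set of profiles of lotteries that satisfy the specification. It is the intersection of a $0/1$ polytope of polynomial dimension with the given inequalities. Hence it is defined by inequalities that each have polynomial bit size. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or declares it empty in oracle-polynomial time [14, Theorem 6.4.1].

We answer a query $w$ as follows. If $w$ violates the specification or the definition of a profile, we return a violated inequality. Otherwise we apply Lemma 1 to $w$ and $\mathcal L(w)$. If it yields a lottery we stop, and if it yields an inequality we return it.

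Every answer we return is a correct answer of a separation oracle for $K$. So if we never stop, the method either correctly declares $K$ empty or finds some $w\in K$. In the latter case, Lemma 1 applied to $w$ must yield a lottery. □

*Proof of Theorem 1.* We apply Lemma 2 with the following rule. Start with the partition of $N$ into classes of co-located individuals. Run one round for each radius $R=4,4^2,\dots$, ending with the first that is at least the diameter. Call the maximal sets at the start of a round *cells*. We maintain that the cells partition $N$ and have diameter at most $R$.

In a round, scan the individuals in nondecreasing order of $f(B(i,R),q)$. Mark $i$ if no marked individual is within distance $3R$ of her. For each marked $j$, add to the family the union $S_j$ of the cells that meet $B(j,R)$.

A cell meeting both $B(j,R)$ and $B(j',R)$ would give $d(j,j')\le3R$. So the new sets are disjoint and the family stays laminar. Also $S_j\subseteq B(j,2R)$, so the cells of the next round have diameter at most $4R$.

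Every $i$ is within $3R$ of a marked $j$ scanned no later than $i$, and then $B(j,R)\subseteq S_j\subseteq B(i,5R)$. For a matching lottery, (1) gives

$$\Pr[c_q(i,P)>5R]\le\Pr[|P\cap S_j|<q]\le f(B(j,R),q)\le f(B(i,R),q).$$

The outer inequality holds for every $R=4^h$ with $h\in\mathbb Z$. Indeed, for $h\le0$ the ball $B(i,R)$ is itself in the family, and after the last round the left side is zero. For $t>0$, choose $R$ with $t\le R<4t$ and use the monotonicity of $f$. For $t=0$, apply (1) to $S=B(i,0)$. □

## 4 Instance-Optimal Representation with Individual Values of $q$

**Theorem 2.** *Let $C=9\cdot10^4$. There is a polynomial-time algorithm that, given an instance and a specification, either correctly declares the specification infeasible, or returns a profile $(y,f)$ satisfying it and a lottery such that, for all $i\in N$ and all $q\in[k]$:*

1. *$\Pr[i\in P]=y_i$;*
2. *$\mathbb E[c_q(i,P)]\le C\cdot\mathrm{cost}_f(i,q)$;*
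3. *if $f(B(i,t),q)=0$, then $c_q(i,P)\le Ct$ with probability 1.*

The proof of Theorem 1 lets an individual rely on a neighbor whose ball fails less often. With several values of $q$ there is no such order: one ball may get many seats most of the time, while another gets a few seats almost always. We therefore fix one failure threshold at each scale, and order the balls by how many seats they get at that threshold.

The threshold changes from scale to scale. Partition the nonzero integers into the classes

$$H_0=\{h\equiv1 \bmod 2\},\qquad H_\infty=\{h\equiv2\bmod4\},\qquad H_\ell=\{h\equiv2^{\ell+1}\bmod 2^{\ell+2}\}\quad(\ell\ge1).$$

For finite $\ell$, the class $H_\ell$ has period $g_\ell$, where $g_0=2$ and $g_\ell=2^{\ell+2}$ for $\ell\ge1$. Put

$$\tau_\ell=32^{-2^\ell},\qquad\tau_\infty=0,\qquad \varepsilon(h)=\tau_\ell\ \text{ for } h\in H_\ell .$$

Note that $\tau_\ell=\tau_{\ell-1}^2$ for finite $\ell\geq 1$.

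Fix a profile and a laminar family $\mathcal L$. For $h\ne0$ and $R=6^h$, we use two notions.

- Individual $i$ is *covered* at $h$ if some $S\in\mathcal L$ satisfies $B(i,R)\subseteq S\subseteq B(i,57R)$.
- The pair $(i,q)$ is *backed* at $h$ if some $S\in\mathcal L$ with $S\subseteq B(i,57R)$ contains disjoint balls $B,B'$ with $f(B,q)\le\varepsilon(h)$ and $f(B',q)\le\varepsilon(h)$.

**Lemma 3.** *Given a rational profile, one can construct in polynomial time a laminar family containing $N$ with the following properties. Everyone is covered at every $h<0$. For every $h\neq0$, if $f(B(i,6^h),q)\le\varepsilon(h)$, then $i$ is covered at $h$ or $(i,q)$ is backed at $h$.*

*Proof.* Start with the classes of co-located individuals, which cover everyone at all $h<0$. Run rounds $h=1,2,\dots$, ending with the first in which $R=6^h$ is at least the diameter. Then add $N$, which covers everyone at all later scales. The threshold in round $h$ has $O(h)$ bits.

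As before, the maximal sets at the start of a round are its cells. We maintain that they partition $N$ and have diameter at most $9R$.

Let $Q(i)$ be the largest $q$ with $f(B(i,R),q)\le\varepsilon(h)$, or 0 if there is none. Scan the individuals in nonincreasing order of $Q$. Maintain a set of marked individuals, initially empty and partitioned into *groups*. On reaching $i$, apply the first rule that fits.

1. If a marked individual is within $2R$ of $i$, do nothing.
2. If a member of a group of size at least two is within $15R$ of $i$, do nothing.
3. Otherwise, mark $i$ and form one group from $i$ and all marked individuals within $15R$ of $i$.

Rule 3 merges only singleton groups, so a group of size at least two never changes. By induction, marked individuals are more than $2R$ apart, members of different groups are more than $15R$ apart, and each group has diameter at most $30R$.

For each final group $G$, add the union $S_G$ of the cells that meet $\bigcup_{j\in G}B(j,3R)$. A cell used by two groups would put them within $3R+9R+3R=15R$ of each other. So the new sets are disjoint and the family stays laminar. Every point of $S_G$ is within $12R$ of $G$. Hence $S_G$ has diameter at most $54R=9\cdot6R$, as the next round requires. Moreover, if $i$ is within $15R$ of a member of $G$, then $S_G\subseteq B(i,15R+30R+12R)=B(i,57R)$.

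If $i$ was handled by rule 1 or 3, some marked $j$ is within $2R$ of her. Then $B(i,R)\subseteq B(j,3R)\subseteq S_G$ for the final group $G$ of $j$, so $i$ is covered.

If $i$ was handled by rule 2, the group in question has two members $j,j'$ scanned before $i$. The hypothesis gives $q\le Q(i)\le\min\{Q(j),Q(j')\}$. So the disjoint balls $B(j,R)$ and $B(j',R)$ show that $(i,q)$ is backed. □

Being backed does not help a single panel enough, because $\varepsilon(h)$ may far exceed the failure probability promised to $i$. The spare seats do help when several panels are averaged. To round the average we use systematic sampling [15].

**Lemma 4.** *Given $z\in[0,1]^N$ and a laminar family $\mathcal L$, there is a random set $W$, with at most $n+1$ efficiently computable outcomes, such that $\Pr[i\in W]=z_i$ for all $i$ and $\lfloor z(S)\rfloor\le|W\cap S|\le\lceil z(S)\rceil$ for all $S\in\mathcal L$.*

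*Proof.* Order $N$ so that each set of $\mathcal L$ is consecutive, and lay half-open intervals of lengths $z_i$ end to end. Draw $U$ uniformly from $[0,1)$ and select $i$ if her interval meets $U+\mathbb Z$. Each individual's interval contains at most one such point. The intervals of $S$ form one interval of length $z(S)$, which gives the bounds. The outcome changes only when $U$ passes an endpoint modulo 1. □

**ALGORITHM 1:** AVERAGEANDROUND

1. Apply Lemma 2 with the rule of Lemma 3. Unless it declares infeasibility, obtain a profile $(y,f)$, a family $\mathcal L$ and a matching lottery $\mathcal D$.
2. Draw $P^1,\dots,P^{16}$ independently from $\mathcal D$. Let $z$ be the average of their indicator vectors.
3. Return the set $P$ obtained by applying Lemma 4 to $z$ and $\mathcal L$.

Since $N\in\mathcal L$ and $z(N)=k$, the output is a panel. Its distribution can be listed in polynomial time by enumerating the outcomes of steps 2 and 3. Lemma 4 also gives

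$$S\in\mathcal L,\quad S\subseteq B(i,t),\quad z(S)\ge q\qquad\Longrightarrow\qquad c_q(i,P)\le t. \tag{4}$$

**Lemma 5.** *Fix $i$ and $q$, and let $F(t)=f(B(i,t),q)$. For every $t>0$,*

$$\Pr[c_q(i,P)>57t]\le32\,F(t/36)+2^{23}\sum_{\ell\ge1}\tau_{\ell-1}^7\,F(t/6^{g_\ell}).$$

*Proof.* Let $E$ be the event $c_q(i,P)>57t$. For finite $\ell$, let $h_\ell$ be the largest $h\in H_\ell$ with $6^h\le t$, and put $F_\ell=F(6^{h_\ell})$. Since $F$ is nonincreasing, $F_\ell\le F(t/6^{g_\ell})$.

Let $\ell$ be the least index such that $F_\ell>\tau_\ell$ or $i$ is covered at $h_\ell$. It exists because $h_\ell<0$ for large $\ell$.

If $i$ is covered at $h_\ell$ by a set $S$, call a sample $P^a$ *short* if $|P^a\cap S|<q$. By (1), each sample is short with probability at most $F_\ell$. By (4), $E$ implies that some sample is short.

Suppose first that $\ell=0$. If $i$ is covered at $h_0$, then $\Pr[E]\le16F_0$. Otherwise $F_0>1/32$. In both cases $\Pr[E]\le32F_0$.

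Now suppose that $\ell\ge1$, and write $\tau=\tau_{\ell-1}$. By the minimality of $\ell$ and Lemma 3, the pair $(i,q)$ is backed at $h_{\ell-1}$ by some set $S'$. Call a sample *poor* if $|P^a\cap S'|<2q$. By (2), each sample is poor with probability at most $2\tau$. If at most eight samples are poor, then $z(S')\ge8\cdot2q/16=q$. So by (4), $E$ implies that at least nine samples are poor. There are two cases.

*Case 1: $F_\ell>\tau_\ell=\tau^2$.* By independence,

$$\Pr[E]\le\binom{16}{9}(2\tau)^9\le2^{23}\tau^9\le2^{23}\tau^7F_\ell .$$

*Case 2: $i$ is covered at $h_\ell$.* Then $E$ implies that some sample is short and at least eight of the *other* fifteen are poor. By independence and $\tau\le1/32$,

$$\Pr[E]\le16F_\ell\binom{15}{8}(2\tau)^8\le2^{25}\tau^8F_\ell\le2^{23}\tau^7F_\ell .$$

In every case, $\Pr[E]$ is at most one of the terms in the claimed bound. □

*Proof of Theorem 2.* Part 1 holds because $\Pr[i\in P]=\mathbb E[z_i]=y_i$.

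For part 2, let $\theta=6^8/32^7$. Then $\tau_{\ell-1}^7\,6^{g_\ell}=\theta^{2^{\ell-1}}$ for $\ell\ge1$, and

$$2^{23}\sum_{\ell\ge1}\theta^{2^{\ell-1}}\le\frac{2^{23}\theta}{1-\theta}<411 .$$

Integrating Lemma 5 over $t$ gives

$$\mathbb E[c_q(i,P)]=57\int_0^\infty\Pr[c_q(i,P)>57t]\,dt\le57\,(32\cdot36+411)\int_0^\infty F(t)\,dt\le C\cdot\mathrm{cost}_f(i,q).$$

For part 3, suppose $F(t)=0$ with $t>0$. Choose $h\in H_\infty$ with $t\le6^h<6^4t$. Then $F(6^h)=0=\varepsilon(h)$, so $i$ is covered or $(i,q)$ is backed at $h$, by some set $S$. By (1) or (2), every sample has at least $q$ members in $S$. By (4), $c_q(i,P)\le57\cdot6^4t\le Ct$. If $F(0)=0$, apply this argument to arbitrarily small $t>0$. □

We can now answer the opening question. Suppose individual $i$ uses the value $q_i$, and consider three objectives of a lottery:

$$\sum_i\mathbb E[c_{q_i}(i,P)],\qquad\max_i\mathbb E[c_{q_i}(i,P)],\qquad\max_{P\text{ in the support}}\ \max_i c_{q_i}(i,P).$$

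**Corollary 1.** *Let $\varphi\in[0,1]$ be rational. Let $\alpha=21$ if all $q_i$ are equal, and $\alpha=10^5$ otherwise.*

*(a) Given bounds on any of the three objectives that some $\varphi$-fair lottery meets simultaneously, one can compute in polynomial time a $\varphi$-fair lottery that meets them all within a factor of $\alpha$.*

*(b) For each objective, one can compute in polynomial time a $\varphi$-fair lottery whose value is at most $\alpha$ times the minimum over all $\varphi$-fair lotteries.*

*Proof.* Fairness and the bounds form a feasible specification. Theorems 1 and 2 therefore give (a), with the smaller factors 20 and $C$.

For (b), the optimum is either a distance or the value of a linear program over panels with polynomially many constraints besides nonnegativity. So it is zero or lies in $[2^{-b},2^b]$, for some $b$ polynomial in the input size. Try as bounds zero and the powers of $1.05$ in $[2^{-b},2^{b+1}]$, in increasing order, and stop at the first success. The algorithms succeed on every feasible bound, so we lose at most a further factor of $1.05$. □

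The same proof allows any linear constraints on selection probabilities. For example, it can restrict selection to a pool of volunteers while measuring cost over the whole population.

## 5 Worst-Case Representation at Every Level of Fairness

We return to a common $q$ and to the benchmark of [1], the best panel. Write $s=k\bmod q$ and $r=\varphi k$. Ebadian et al. show that representation is zero when $r>q+s$ [1, Theorem 3]. For $r\in[q]$ they achieve $1/(r+1)$. We settle the whole range $r\le q+s$.

**Theorem 3.** *Suppose $0<r\le q+s$. Let $\Lambda=r$ if $s=0$, and $\Lambda=r^2/(ns)$ if $s\ge1$.*

*(a) Every instance with $n$ individuals has a $\varphi$-fair lottery with representation at least $1/(5+2\Lambda)$.*

*(b) For every $n\ge4k$, there is an instance with $n$ individuals on which every $\varphi$-fair lottery has representation at most $12/\Lambda$.*

*Proof.* Let $p=r/n$ and $m=\lfloor k/q\rfloor$.

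(a) Let $P^*$ be an optimal panel, with $\rho(i)=c_q(i,P^*)$ and $\mathrm{OPT}=\sum_i\rho(i)$. Scan the individuals in nondecreasing order of $\rho$. If $\mathsf{top}_q(i,P^*)$ meets $\mathsf{top}_q(j,P^*)$ for an earlier center $j$, assign $i$ to $j$. Otherwise make $i$ a center and assign her to herself. There are at most $m$ centers.

Let $N_j$ be the set assigned to $j$, with $n_j=|N_j|$ and $D_j=\sum_{i\in N_j}d(i,j)$. For $i\in N_j$ we have $\rho(j)\le\rho(i)$ and $d(i,j)\le2\rho(i)$. Hence $\sum_jD_j\le2\,\mathrm{OPT}$.

*Reserving the spare seats.* Set $t_j=0$ if $s=0$, and $t_j=\min\{n_j,\lfloor pn_j/\Lambda\rfloor\}$ otherwise. Move the $t_j$ members of $N_j$ farthest from $j$ into a common set $T$, and call the remainder $M_j$. By the choice of $\Lambda$, we have $p|T|\le s$.

If $M_j\neq\emptyset$, its average distance to $j$ is at most $D_j/n_j$. Its largest distance $\delta_j$ to $j$ is at most $D_j/(t_j+1)$. Since $t_j+1\ge pn_j/\Lambda$ in this case, we get $pn_j\delta_j\le\Lambda D_j$.

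*Sampling.* For each nonempty $M_j$, divide the circle $[0,1)$ into equal arcs, one for each member, in nonincreasing order of distance from $j$. Draw $u$ uniformly. Let $z_i$ be the fraction of $i$'s arc covered by the window $[u,u+p)$ modulo 1. For $i\in T$, set $z_i=p$. Then $\mathbb E[z_i]=p$ for all $i$, and $z(M_j)=p|M_j|$ always.

Let $X_j$ be the largest distance from $j$ to a member of $M_j$ with $z_i>0$, or zero if $M_j$ is empty. The window wraps around with probability $p$. When it does not, $X_j$ is the distance of the owner of the arc containing $u$. Thus

$$n_j\,\mathbb E[X_j]\le(1+\Lambda)D_j. \tag{5}$$

Let $j^*$ maximize $|M_j|$. Round $z$ to a set $W$ by Lemma 4, using the family consisting of the sets $M_j$, $T$ and $M_{j^*}\cup T$. For $j\ne j^*$ we have $z(M_j)\le r/2\le q$. Therefore

$$|W\cap M_j|\le q\ \ (j\ne j^*),\qquad|W\cap T|\le s,\qquad|W\cap(M_{j^*}\cup T)|\le q+s .$$

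Let $A_j$ be $W\cap M_j$, enlarged if necessary to size $q$ using members of $\mathsf{top}_q(j,P^*)$. Then $|A_{j^*}|+|W\cap T|\le q+s$, and every other $A_j$ has size $q$. So the union of $W\cap T$ and all the $A_j$ has at most $mq+s=k$ members. Pad it to a panel $P$. Since $W\subseteq P$, the lottery is $\varphi$-fair.

For $i\in N_j$, the set $A_j$ shows that

$$c_q(i,P)\le d(i,j)+\rho(j)+X_j\le3\rho(i)+X_j .$$

Summing over $i$ and using (5) gives $\mathbb E[\mathrm{SC}_q(P)]\le(5+2\Lambda)\,\mathrm{OPT}$.

(b) If $s\ge1$ and $r<12s$, then $\Lambda<12r/n\le3$ and there is nothing to prove. Otherwise let $t=1$ if $s=0$, and $t=\lceil2s/p\rceil\le3sn/r$ if $s\ge1$. In both cases $t\le n/4$.

Take $m-1$ groups of $q$ co-located individuals, each group at distance $n$ from everyone outside it. Place $t$ outliers at one point. Place the remaining individuals, who number at least $n/2$, at a point at distance 1 from the outliers, and call them the main group. Seating the $m-1$ distant groups and $q$ members of the main group shows that $\mathrm{OPT}\le t$.

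Let $X$ be the number of outliers selected by a $\varphi$-fair lottery. Then $pt\le\mathbb E[X]\le s+t\Pr[X>s]$, so $\Pr[X>s]\ge p/2$. When $X>s$, a distant group or the main group has fewer than $q$ seats, and the social cost is at least $n/2$. The expected social cost is therefore at least $r/4$, and representation is at most $4t/r\le12/\Lambda$. □

Taking the worst case over $n\ge k$, the best representation for $r\le q+s$ is

$$\Theta\!\left(\frac1{1+r}\right)\ \text{ if } s=0,\qquad\qquad\Theta\!\left(\frac{1}{1+r^2/(ks)}\right)\ \text{ if } s\ge1 .$$

Since $q\le q+s<2q$, the highest fairness compatible with constant representation is $\Theta(\min\{q,1+\sqrt{ks}\}/k)$.

Thus the RANDOMREPLACE algorithm of [1] is optimal up to a constant when $q$ divides $k$, but one spare seat changes the answer. If $s\ge1$ and $n\ge4q^2/s$, representation $1/7$ is attainable at fairness $(q+s)/k$, the highest level that the impossibility in [1] leaves open.

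## 6 Discussion

Fairness can make good representation impossible, but whatever representation it permits on a given population can be attained efficiently up to a constant factor. Some loss is unavoidable in Corollary 1 unless P = NP, since the case $\varphi=0$, $q=1$ contains $k$-median and $k$-center.

Our constants are not optimized, and the one in Theorem 2 is far too large to be a practical guarantee. The algorithms also need the metric as input and rely on the ellipsoid method.

Two structural questions remain. Theorem 1 preserves tail probabilities exactly, whereas Theorem 2 does not, and we do not know whether they can be preserved for all values of $q$ at once. We also do not know whether our guarantees survive the addition of hard demographic quotas.
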